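# Near-Optimal Gap-Dependent Regret for Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a reward gap can improve the regret of multi-task linear bandits. The learner plays $M$ tasks of dimension $d$ for $T$ rounds, the tasks share a $k$-dimensional representation, and the action sets may be adversarial. Hu et al. (2021) obtain regret $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ in this model. We show that if $k\ge2$ and every suboptimal action loses at least $\Delta$, the minimax regret is, up to logarithmic factors,
$$
\min\Big\{M\sqrt{dkT},\ \frac{Mdk}{\Delta}\Big\}+\min\Big\{d\sqrt{kMT},\ \frac{Md^2}{\Delta}\Big\}.
$$
A gap therefore makes the first term logarithmic in $T$. It leaves the second term unchanged until that term reaches the cost of learning every task separately. In particular, logarithmic regret is incompatible with any polynomial benefit from the shared representation, even at rank two. One algorithm attains the whole curve without knowing $\Delta$. The lower bound extends to multi-task linear RL with zero inherent Bellman error.

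## 1 Introduction

Two kinds of structure are known to reduce regret in linear bandits. The first is a gap. If every suboptimal action loses at least $\Delta$, the regret of OFUL improves from $\tilde O(d\sqrt T)$ to $\tilde O(d^2/\Delta)$ (Abbasi-Yadkori et al., 2011). The second is a representation shared by several tasks. If $M$ parameter vectors lie in an unknown $k$-dimensional subspace, the MTLR-OFUL algorithm of Hu et al. (2021) improves the total regret from $\tilde O(Md\sqrt T)$ to $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$. Here $\tilde O$ and $\tilde\Omega$ suppress logarithmic factors.

We ask whether the two gains can be combined. A gap often turns a bound of $\sqrt{Cn}$ over $n$ plays into $C/\Delta$. With $n=MT$, this suggests regret $\tilde O(dk(M+d)/\Delta)$, far below the $\tilde O(Md^2/\Delta)$ obtained by running OFUL on each task.

We prove that this rate is unattainable and identify the correct one:
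$$
\Psi:=\min\Big\{M\sqrt{dkT},\ \frac{Mdk}{\Delta}\Big\}+\min\Big\{d\sqrt{kMT},\ \frac{Md^2}{\Delta}\Big\}.
$$
For $M\ge d$, the minimax regret grows, levels off, and then grows a second time.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le dk/\Delta^2$ | $M\sqrt{dkT}$ |
| $dk/\Delta^2\le T\le Mk/\Delta^2$ | $Mdk/\Delta$ |
| $Mk/\Delta^2\le T\le Md^2/(k\Delta^2)$ | $d\sqrt{kMT}$ |
| $T\ge Md^2/(k\Delta^2)$ | $Md^2/\Delta$ |

In the two middle ranges, our algorithm improves on the better of the two existing bounds by a factor of up to $d/k$. For $M\le d$, our lower bound shows that no polynomial improvement on them is possible. The limit $\Delta\to0$ also confirms, for $k\ge2$, the conjecture of Hu et al. that their gap-free bound is tight.

Two further results explain the roles of the algorithm and the adversary. MTLR-OFUL can be worse than independent OFUL by a factor $\tilde\Omega(k(1+M/d))$, so a different algorithm is needed. With fixed action sets and a constant gap, the two gains do combine, so the lower bound needs changing action sets.

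## 2 Preliminaries

We use the model of Hu et al. (2021). In round $t\in[T]$, the learner sees a nonempty compact action set $\mathcal A_{t,i}\subset\mathbb R^d$ for each task $i\in[M]$. These sets may depend on the history. The learner chooses $x_{t,i}\in\mathcal A_{t,i}$ for all $i$ and then observes $y_{t,i}=\langle x_{t,i},\theta_i\rangle+\eta_{t,i}$. Its regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^M r_{t,i},\qquad r_{t,i}=\max_{x\in\mathcal A_{t,i}}\langle x-x_{t,i},\theta_i\rangle .
$$

**Assumption 1.** The matrix $\Theta=[\theta_1,\dots,\theta_M]$ has rank at most $k$, where $k\le\min\{d,M\}$ is known.

**Assumption 2.** All parameters and actions have Euclidean norm at most $1$. Given the past and the current actions, $\mathbb E\exp(\sum_i\lambda_i\eta_{t,i})\le\exp(\|\lambda\|^2/2)$ for all $\lambda\in\mathbb R^M$.

Independent $1$-sub-Gaussian noises satisfy this condition. Hu et al. state it coordinatewise, and their supermartingale argument uses the joint form above.

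**Assumption 3.** Almost surely, for all $t$ and $i$, every action in $\mathcal A_{t,i}$ is either optimal or suboptimal by at least $\Delta$.

We write $V_{t,i}=I+\sum_{s<t}x_{s,i}x_{s,i}^\top$ and $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\gtrsim$ hides absolute constants only.

## 3 Related Work

**Multi-task bandits.** Yang et al. (2021) prove the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$ on action sets without a gap. Yang et al. (2022) match it on the unit ball for diverse tasks. Cella et al. (2023) treat stochastic contexts. Du et al. (2023) give gap-dependent sample complexities for pure exploration with fixed arms and diverse tasks. We know of no earlier gap-dependent minimax rate for the model of Hu et al.

**Gap-dependent regret.** The single-task bound $\tilde O(d^2/\Delta)$ goes back to Dani et al. (2008). Foster et al. (2021) study gaps for general function classes through disagreement and eluder-type quantities. The work closest to ours in message is Tirinzoni et al. (2023). For one task with i.i.d. contexts and an unknown representation, they show that the asymptotic coefficient of $\log T$ can equal that of the unstructured problem. Our result concerns low-rank task families at finite horizons, and locates where the benefit appears and disappears.

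**Adaptive action sets.** Lattimore (2023) shows that adaptive covariates make regression harder. Jin (2026) builds menus from a Gaussian posterior to prove gap-free lower bounds for one task. We also build action sets from a posterior. We use it to keep two hypotheses indistinguishable while preserving a gap under both.

**Techniques.** Balancing regret on a null instance against regret on its alternatives is a standard argument; see Lattimore (2015). Bonuses quadratic in the confidence width arise in reward-biased estimation (Hung et al., 2021). Absorbing small bonuses into the gap is the clipping idea of Simchowitz and Jamieson (2019). The test in Appendix A.4 uses Levin's multiscale sampling strategy; see Goldreich (2017).

## 4 Main Results for Linear Bandits

### 4.1 Construction of Confidence Sets

Hu et al. bound the total squared estimation error by $\tilde O(Mk+dk)$. Such a bound allows the whole error to fall on one task. We need a sharper statement: each task has its own allowance of $\tilde O(k)$, and only an excess of $\tilde O(dk)$ can be shared among tasks.

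Take $1/(2\sqrt T)$-nets of the unit ball of $\mathbb R^k$ and of the operator-norm unit ball of $\mathbb R^{d\times k}$. Their sizes can be bounded by $(6\sqrt T)^k$ and $(6\sqrt T)^{dk}$. Let $\mathcal N$ consist of the matrices $[Bw_1,\dots,Bw_M]$ with $B$ and all $w_i$ in these nets. For $\delta\in(0,1)$ and $S\subseteq[M]$, set
$$
a_0=k\log(6\sqrt T)+\log M,\qquad b_0=dk\log(6\sqrt T)+\log(12/\delta),\qquad \omega_S=a_0|S|+b_0,
$$
$$
R=1+\sqrt{d\log(1+T/d)+2\log(2M/\delta)},\qquad
\ell_{t,S}(\Theta')=\sum_{i\in S}\sum_{s<t}\big(y_{s,i}-\langle x_{s,i},\theta_i'\rangle\big)^2 .
$$
Let $\theta^{\rm ridge}_{t,i}=V_{t,i}^{-1}\sum_{s<t}x_{s,i}y_{s,i}$. Our estimate is any $\hat\Theta_t\in\mathcal N$ satisfying
$$
\ell_{t,S}(\hat\Theta_t)\le\min_{\Theta'\in\mathcal N}\ell_{t,S}(\Theta')+10\,\omega_S\ \ \text{for all }S,
\qquad
\|\hat\theta_{t,i}-\theta^{\rm ridge}_{t,i}\|_{V_{t,i}}\le R+1\ \ \text{for all }i. \tag{1}
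$$
If none exists, we set $\hat\Theta_t=0$. Put $a=44a_0$, $b=44b_0$ and $\rho=2R+1$. Thus $a=\tilde O(k)$, $b=\tilde O(dk)$ and $\rho^2=\tilde O(d)$.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $t\le T$,*
$$
\sum_{i=1}^M\Big(\|\hat\theta_{t,i}-\theta_i\|_{V_{t,i}}^2-a\Big)_+\le b
\qquad\text{and}\qquad
\max_i\|\hat\theta_{t,i}-\theta_i\|_{V_{t,i}}\le\rho .
$$

The proof is in Appendix A.1.

### 4.2 Algorithm and Regret

Let $\Lambda=2d\log(1+T/d)$ and $\kappa=\sqrt{Tb/(4M\Lambda)}$, and define the bonus
$$
\Gamma(\sigma)=\min\{\sqrt a\,\sigma+\kappa\sigma^2,\ \rho\sigma\}.
$$
The term $\sqrt a\,\sigma$ covers a task's own allowance, and the quadratic term pays for the shared excess.

> **Algorithm 1.** In each round $t$:
> 1. Compute $\hat\Theta_t$ from (1).
> 2. In each task $i$, play $x_{t,i}\in\arg\max_{x\in\mathcal A_{t,i}}\ \langle x,\hat\theta_{t,i}\rangle+\Gamma\big(\|x\|_{V_{t,i}^{-1}}\big)$.

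**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathrm{Reg}(T)=\tilde O(\Psi)$ with probability at least $1-\delta$.*

The algorithm does not use $\Delta$. Taking $\delta=1/(2MT)$ gives the same bound in expectation. The proof is in Appendix A.2.

Theorem 1 cannot be obtained from a better analysis of MTLR-OFUL. Let $L$ be the squared radius of that algorithm's confidence set, which satisfies $48k(M+d)\le L=\tilde O(k(M+d))$.

**Proposition 1.** *Let $k\ge2$, $\Delta\le1/16$ and $T\ge17MdL/\Delta^2$. Take $\theta_i=\Delta e_1$, $\mathcal A_{t,i}=\{e_1,\dots,e_d\}$ and zero noise. Then MTLR-OFUL has regret $\Omega(Mdk(M+d)/\Delta)$.*

Joint optimism spends the entire radius $L$ on each task in turn. Appendix A.3 gives the proof.

### 4.3 Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $2\le k\le\min\{d,M\}$, $T\ge d^2$ and $0<\Delta\le1/16$. For every algorithm, even one that knows $\Delta$, some instance satisfying Assumptions 1–3 has*
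$$
\mathbb E\,\mathrm{Reg}(T)\ge c\,\Psi .
$$
*The action sets are finite and have unique optimal actions. They are computed from past actions and rewards by a deterministic rule that does not use $\Theta$. If $T\ge Md^2/k$, the rewards are $\pm1$-valued and conditionally independent across tasks.*

Take $\Delta=1/16$ and $T=\lceil Md^2/k\rceil$. It follows that any guarantee $F(M,d,k)\,\mathrm{polylog}(T)/\Delta$ valid for all $T$ must have $F=\tilde\Omega(Md^2)$. This is the rate of independent learning.

We sketch the argument for $k=2$ and defer the proof to Appendix B. Each task offers a safe action and a family of probes indexed by a code in $\mathbb R^{d-2}$. In an ordinary task, every probe loses order $\Delta$. At most one task is special. It has a secret codeword, whose probe beats the safe action by $\Delta$.

Finding that codeword takes order $d^2/\Delta^2$ probes. With fixed actions, merely detecting its presence is much cheaper. The adversary removes this shortcut by recentering each probe at the posterior mean of the secret, computed as if the task were special. Probe rewards are then fair coin flips whether or not the task is special.

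The learner must therefore either pay order $d^2/\Delta$ in most tasks or risk losing order $T\Delta$ in the special one. The two costs balance at $d\sqrt{MT}$ when the gap is $d\sqrt{M/T}$. This is $M$ times the average loss per play, which is why a gap assumption fails to exclude the instance.

### 4.4 Fixed Action Sets

The cheap detection just mentioned gives the following bound, proved in Appendix A.4.

**Proposition 2.** *Suppose Assumptions 1–3 hold, $\Delta\le1$ is known, and $\mathcal A_{t,i}=\mathcal A_i$ for all $t$. Then expected regret $\tilde O(dk(M+d)/\Delta^2)$ is attainable.*

For $k=2$, $M=d$, $T=d^3$ and $\Delta=1/16$, this is $\tilde O(d^2)$, whereas Theorem 2 gives $\Omega(d^3)$. Without a gap, the fixed and adversarial models have the same minimax rate at these values of $k,M,T$, up to logarithms.

## 5 Main Results for Linear RL

The RL analysis of Hu et al. places no restriction on initial states. Encoding action sets as initial states transfers our lower bound to their setting. Say that an MDP has gap $\Delta$ if every nonzero value of $V_h^*(s)-Q_h^*(s,a)$ is at least $\Delta$.

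**Corollary 1.** *Let $d\ge4$, $2\le k\le\min\{d-1,M\}$, $H\ge1$, $T\ge Md^2/k$ and $\Delta\le1/32$. Consider the multi-task LSVI setting of Hu et al. with adaptively chosen initial states. Every algorithm has expected regret $\Omega(\Psi)$ on some instance with gap $\Delta$ and zero multi-task inherent Bellman error.*

The proof is in Appendix C. We make no claim that the dependence on $H$ is optimal.

## 6 Conclusion

We have determined the gap-dependent minimax regret of multi-task linear bandits up to logarithmic factors. A shared representation can save a factor $d/k$ under a gap, but the saving disappears once $T$ reaches $Md^2/(k\Delta^2)$.

Two questions remain. For $T<Md^2/k$, our lower bound for the second term uses noise that is correlated across tasks, as Assumption 2 permits. We have not shown that independent noise suffices throughout that range. Also, Algorithm 1 searches an exponentially large net, and our results do not address computation.

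# Appendices

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

Fix $S$ and $\Theta'\in\mathcal N$. Summing over $i\in S$ and $s<t$, define
$$
Q_{t,S}(\Theta')=\sum\langle x_{s,i},\theta_i'-\theta_i\rangle^2,\qquad
Z_{t,S}(\Theta')=\sum\eta_{s,i}\langle x_{s,i},\theta_i'-\theta_i\rangle .
$$
By Assumption 2, both processes $\exp(\pm Z_{t,S}/2-Q_{t,S}/8)$ are supermartingales. Ville's inequality gives $2|Z_{t,S}|\le Q_{t,S}/2+4\omega_S$ for all $t$, except with probability $2e^{-\omega_S}$.

The elements of $\mathcal N$ have at most $(6\sqrt T)^{dk+k|S|}$ distinct restrictions to $S$. The total failure probability is therefore at most
$$
\frac{\delta}{6}\sum_S M^{-|S|}=\frac\delta6(1+1/M)^M\le\frac\delta2 .
$$
Since $\ell_{t,S}(\Theta')-\ell_{t,S}(\Theta)=Q_{t,S}-2Z_{t,S}$, outside this event we have, for all $t,S,\Theta'$,
$$
\tfrac12Q_{t,S}(\Theta')-4\omega_S\ \le\ \ell_{t,S}(\Theta')-\ell_{t,S}(\Theta)\ \le\ \tfrac32Q_{t,S}(\Theta')+4\omega_S. \tag{2}
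$$
By Theorem 2 of Abbasi-Yadkori et al. (2011) and a union bound over tasks, $\|\theta_i-\theta^{\rm ridge}_{t,i}\|_{V_{t,i}}\le R$ for all $t\le T$ and all $i$, except with probability $\delta/2$. We work on the intersection of the two good events.

Write $\theta_i=Bw_i$, where $B$ has orthonormal columns and $\|w_i\|\le1$. Rounding to the nets gives $\Theta^\circ\in\mathcal N$ with $\|\theta_i^\circ-\theta_i\|\le T^{-1/2}$. Hence $\|\theta_i^\circ-\theta_i\|_{V_{t,i}}\le1$ and $Q_{t,S}(\Theta^\circ)\le|S|\le\omega_S$. By (2), $\Theta^\circ$ satisfies (1), so an estimate exists.

Comparing $\hat\Theta_t$ with $\Theta^\circ$ in (1) and applying (2) twice gives
$$
\tfrac12Q_{t,S}(\hat\Theta_t)\le(10+\tfrac32+4+4)\,\omega_S .
$$
Because $\|\hat\theta_{t,i}-\theta_i\|^2\le4$, it follows that
$$
\sum_{i\in S}\|\hat\theta_{t,i}-\theta_i\|_{V_{t,i}}^2\le43\,\omega_S\le a|S|+b .
$$
Choosing $S$ to be the set of tasks whose squared error exceeds $a$ proves the first claim. The second follows from (1) and the triangle inequality. ∎

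### A.2 Proof of Theorem 1

Work on the event of Lemma 1. Put $h_{t,i}=(\|\hat\theta_{t,i}-\theta_i\|^2_{V_{t,i}}-a)_+$ and $\sigma_{t,i}=\|x_{t,i}\|_{V_{t,i}^{-1}}$. Lemma 1 and the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) give
$$
h_{t,i}\le\rho^2,\qquad\sum_{t,i}h_{t,i}\le Tb,\qquad\sum_{t,i}\sigma_{t,i}^2\le M\Lambda .
$$
We drop the indices. An action $x$ of width $w=\|x\|_{V^{-1}}$ satisfies
$$
|\langle x,\hat\theta-\theta\rangle|\le\min\{\sqrt a+\sqrt h,\ \rho\}\,w\le\Gamma(w)+\frac h{4\kappa}.
$$
Applying this to the optimal action and the chosen action, and using the selection rule, gives
$$
r\le2\Gamma(\sigma)+\frac h{2\kappa}. \tag{3}
$$
We sum (3) in three ways.

First, Cauchy–Schwarz and the choice of $\kappa$ give
$$
\mathrm{Reg}(T)\le2M\sqrt{aT\Lambda}+2\sqrt{MT\Lambda b}. \tag{4}
$$

Second, if $r>0$ then $r\ge\Delta$, so $2\sqrt a\,\sigma\le r/2+2a\sigma^2/\Delta$. Thus $r\le4a\sigma^2/\Delta+4\kappa\sigma^2+h/\kappa$, and
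$$
\mathrm{Reg}(T)\le\frac{4aM\Lambda}{\Delta}+4\sqrt{MT\Lambda b}. \tag{5}
$$

Third, suppose $\kappa\ge\rho^2/\Delta$. If $r>0$, then $h/(2\kappa)\le r/2$, so (3) gives $r\le4\rho\sigma$. Hence $r\le r^2/\Delta\le16\rho^2\sigma^2/\Delta$. If instead $\kappa<\rho^2/\Delta$, the last term of (5) equals $8\kappa M\Lambda\le8\rho^2M\Lambda/\Delta$. In both cases
$$
\mathrm{Reg}(T)\le\frac{(4a+16\rho^2)M\Lambda}{\Delta}. \tag{6}
$$
The minimum of (4), (5) and (6) is $\tilde O(\Psi)$. ∎

### A.3 Proof of Proposition 1

Let $\mathcal P$ be the set of matrices of rank at most $k$ whose columns have norm at most $1$. Write $\|\Theta'\|_t^2=\sum_i\|\theta_i'\|_{V_{t,i}}^2$. MTLR-OFUL computes a least-squares estimate in $\mathcal P$ and forms the set $\mathcal C_t\subseteq\mathcal P$ of matrices within $\|\cdot\|_t$-distance $\sqrt L$ of it. It then maximizes the total reward jointly over $\mathcal C_t$ and the actions.

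Without noise the estimate fits the data exactly, so its squared distance from $\Theta$ is at most $4M\le L/4$. Hence
$$
\{\Theta'\in\mathcal P:\|\Theta'-\Theta\|_t^2\le L/4\}\ \subseteq\ \mathcal C_t\ \subseteq\ \{\Theta':\|\Theta'-\Theta\|_t^2\le4L\}.
$$

Suppose there are fewer than $n=M(d-1)L/(32\Delta^2)\le T/4$ suboptimal plays. Then some task $i$ plays some $e_j$, with $j\ne1$, fewer than $L/(32\Delta^2)$ times. Adding $2\Delta e_j$ to $\theta_i$ gives a matrix in $\mathcal P$ at squared distance at most $4\Delta^2+L/8\le L/4$ from $\Theta$. So the optimistic value is at least $(M+1)\Delta$ in every round.

For $t>T/2$, every task has $\|e_1\|_{V_{t,i}^{-1}}^2\le4/T$. Playing $e_1$ in all tasks then has optimistic value at most $M\Delta+4\sqrt{LM/T}<(M+1)\Delta$. Each of these rounds therefore contains a suboptimal play, which contradicts $n\le T/4$. The regret is thus at least $n\Delta$. ∎

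### A.4 Proof of Proposition 2

The Kiefer–Wolfowitz theorem gives a distribution $\nu_i$ on $\mathcal A_i$ such that $\max_{x\in\mathcal A_i}\langle x,v\rangle^2\le d\|v\|_i^2$ for all $v$, where $\|v\|_i^2=\mathbb E_{\nu_i}\langle x,v\rangle^2$. Let $\xi=\Delta/(3\sqrt d)$. If $\|\hat\theta-\theta_i\|_i\le\xi$, then the greedy action for $\hat\theta$ is optimal. Put $J=\lceil\log_2(4/\xi)\rceil$, $s_l=2^{1-l}$, and $\iota=C\log(2MdT)$ for a large constant $C$.

**A test.** Let $\|\hat\theta\|\le1$ and $v=\hat\theta-\theta_i$. For each $l\in[J]$, draw $n_l=\lceil6J\iota s_l^2/\xi^2\rceil$ actions from $\nu_i$ and play each of them $\lceil32\iota/s_l^2\rceil$ times. Reject $\hat\theta$ if some empirical mean at level $l$ differs from $\langle x,\hat\theta\rangle$ by more than $s_l/2$.

Since $s_l>\xi/4$, the test takes $\tilde O(\xi^{-2})$ rounds. Each empirical mean is accurate to $s_l/4$, except with probability $2e^{-\iota}$. Apart from these failures, the test has two properties.

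- Let $p_l=\nu_i(|\langle x,v\rangle|>s_l)$. Then $\|v\|_i^2\le\xi^2/4+\sum_l4s_l^2p_l$. If $\|v\|_i>\xi$, some $p_l$ is at least $\xi^2/(6Js_l^2)$, so the test accepts with probability at most $e^{-\iota}$.
- By Markov's inequality, the test rejects with probability at most $\sum_l16n_l\|v\|_i^2/s_l^2$. This is at most $1/2$ when $\|v\|_i^2\le\xi^2/(CJ^2\iota)$.

**The algorithm.** Keep a set $S$ of unfinished tasks, initially $[M]$, and repeat the following stage.

1. Each task in $S$ plays $n=\lceil4CJ^2\iota(a+b/|S|)/\xi^2\rceil$ independent draws from $\nu_i$.
2. Compute the estimate (1) from these data alone, with $\delta=e^{-\iota}$.
3. Test the estimate of each task in $S$. Accepted tasks leave $S$ and play greedily from then on.

By the matrix Chernoff bound, each design matrix dominates $\frac n2\mathbb E_{\nu_i}xx^\top$, except with probability $de^{-n/(8d)}\le de^{-\iota}$. Lemma 1 then gives $\sum_{i\in S}\|\hat\theta_i-\theta_i\|_i^2\le2(a|S|+b)/n$. So at least half the tasks in $S$ satisfy the condition in the second property.

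A completed stage therefore removes at least $|S|/8$ tasks in conditional expectation, and the expected number of stages is $O(\log 2M)$. Each stage costs $\tilde O((aM+b)/\xi^2)$ regret. For $C$ large, the probability that any task is wrongly accepted is at most $1/(MT)$, which adds $O(1)$ to the expected regret. ∎

## B Proof of Theorem 2

### B.1 Gadgets

Let $\epsilon=4\Delta\le1/4$. The first coordinate of every $\theta_i$ is $5\epsilon/8$, and every action set contains the *safe action* $e_1$.

A *gadget* with parameters $(q,g)$ occupies a block of $q+1$ further coordinates in each of $g$ tasks. Gadgets that share a task use disjoint blocks, and unoccupied coordinates are zero. Each gadget has a finite code $\mathcal U\subset\mathbb R^q$ and is in one of two states.

- If it is *dead*, its block is zero in each of its tasks.
- If it is *live*, its block is $2\epsilon(u,1)$ in each of its tasks, where the *secret* $u$ is uniform on $\mathcal U$.

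Secrets of different gadgets are independent. A *configuration* specifies which gadgets are live, with at most one live gadget per task.

In either state, the gadget computes from the observed history a distribution $\pi_t$ on $\mathbb R^q$, with mean $m_t$. For each codeword $v$ it forms a vector $z=z_t(v)$. It then either withholds $v$ or offers its tasks the *probe*
$$
\tfrac12\big(z,\ -\langle z,m_t\rangle\big),
$$
supported on its block. This probe has mean reward $0$ if the gadget is dead, and $\epsilon\langle z,u-m_t\rangle$ if it is live. In a live gadget, the probe for $v=u$ is the *needle*.

Both constructions below ensure, for every offered $v$ and every $u\in\mathcal U$, that
$$
\|u\|^2,\|z\|^2\le\tfrac{17}{16},\qquad|\langle z,m_t\rangle|\le\tfrac1{16},\qquad
\langle z,u\rangle\ \begin{cases}\ge15/16,&v=u,\\ \le5/16,&v\ne u.\end{cases} \tag{7}
$$
Thus all parameters and actions have norm at most $1$. An offered needle earns at least $7\epsilon/8$, the safe action earns $5\epsilon/8$, and every other probe earns at most $3\epsilon/8$. So Assumption 3 holds along every history, and the optimal action is unique.

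For a gadget, let $X$ be the total number of its probes played. If it is live, let $Y$ count the pairs $(t,i)$ at which its needle is offered to task $i$ and that task plays none of its probes. Each pair counted in $Y$ costs at least $\Delta$, and each dead probe costs at least $2\Delta$. Therefore
$$
\mathrm{Reg}(T)\ge\Delta\Big(\sum_{\text{dead}}X+\sum_{\text{live}}Y\Big). \tag{8}
$$

We construct *coin gadgets* for $g=1$ and every $q\ge1$. We construct *Gaussian gadgets* for $g\le q$ and $q\ge q_1$, where $q_1$ is an absolute constant. Each instance uses one kind only.

**Lemma 2.** *Fix an algorithm and a gadget. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws under two configurations in which this gadget is dead and live, respectively. For Gaussian gadgets, assume that the configurations agree elsewhere. Then for every $G\ge1$,*
$$
\mathbb E_0X+\frac1G\,\mathbb E_1Y\ \gtrsim\ \min\Big\{\frac{q^2}{\Delta^2},\ \frac{gT}{G}\Big\}.
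$$

The two cases share the following setup. Let $N=\min\{c_0q^2/\epsilon^2,\ gT/2\}$ for a small absolute constant $c_0$, and let $E=\{X<N\}$. If $\mathbb P_0(E)<1/2$, then $\mathbb E_0X\ge N/2$ and the lemma holds. It remains to prove that
$$
\mathbb P_0(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E_1Y\ge gT/16. \tag{9}
$$

Let $D_t=\mathrm{KL}(\pi_t\|\pi_1)$. In both constructions $\pi_t$ is updated by Bayes' rule for the live model. Under $\mathbb P_0$, the probe rewards follow the corresponding predictive distribution. Given the past and the current actions, the expected increment of $D_t$ under $\mathbb P_0$ is therefore the mutual information between $u\sim\pi_t$ and these rewards in the live model.

Let $\tau$ be the round in which the number of probes first reaches or exceeds $N$, with $\tau=T+1$ on $E$. The event $\{s<\tau\}$ is determined before the rewards of round $s$. Fewer than $N$ probes are played before round $\tau$. So if the information in a round is at most $\lambda$ times its number of probes, then
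$$
\mathbb E_0D_{t\wedge\tau}\le\lambda N\qquad\text{for all }t\le T+1. \tag{10}
$$
We also use the following standard consequence of data processing, valid for probability measures $\pi,\pi'$ and an event $A$:
$$
\pi(A)\le\frac{\mathrm{KL}(\pi\|\pi')+\log2}{\log(1/\pi'(A))}. \tag{11}
$$

### B.2 Proof of Lemma 2 for Coin Gadgets

Every reward is $\pm1$ with the prescribed mean, drawn independently across tasks. Assumption 2 follows from Hoeffding's lemma.

**Construction.** Let $K=2^{18}$ and $q_0=256K$. First suppose $q\ge q_0$. Choose $\mathcal U\subseteq\{\pm q^{-1/2}\}^q$ maximal subject to $\langle u,v\rangle\le1/128$ for distinct codewords. By Hoeffding's inequality, each codeword excludes at most a fraction $e^{-2^{-15}q}$ of the cube. Hence $|\mathcal U|\ge e^{2^{-15}q}$.

Let $\pi_1$ be uniform on $\mathcal U$, and let $\Sigma_t=\mathbb E_{\pi_t}uu^\top$. Let $W_t$ be the span of the eigenvectors of $\Sigma_t$ with eigenvalue above $K/q$. Since $\operatorname{tr}\Sigma_t=1$, we have $\dim W_t\le q/K$. Let $z_t(v)$ be the projection of $v$ onto $W_t^\perp$.

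If $q<q_0$, let $\mathcal U$ consist of two opposite unit vectors, let $\pi_1$ be uniform, and let $z_t(v)=v$.

In both cases, $v$ is offered exactly when
$$
\|v-z_t(v)\|\le\tfrac14\qquad\text{and}\qquad|\langle z_t(v),m_t\rangle|\le\tfrac1{16}. \tag{12}
$$
For an offered $v$, we have $\langle z_t(v),v\rangle\ge15/16$. For $u\ne v$, we have $\langle z_t(v),u\rangle\le1/128+1/4$. This gives (7).

After a probe with vector $z$ returns $y$, set
$$
\pi_{t+1}(u)=\pi_t(u)\,(1+y\mu(u)),\qquad\mu(u)=\epsilon\langle z,u-m_t\rangle .
$$
This is a probability distribution because $|\mu|<1$ and $\mathbb E_{\pi_t}\mu=0$. In a round without a probe, set $\pi_{t+1}=\pi_t$.

**All configurations give the same law of the history.** We show by induction that, given the history, the secrets of the live gadgets are independent with laws $\pi_t$. The choice of actions reveals nothing further about them, and each gadget receives at most one probe per round.

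A live probe returns $y$ with probability $\mathbb E_{\pi_t}(1+y\mu)/2=1/2$. All probe rewards in a round are therefore independent fair signs, whether their gadgets are live or dead. Bayes' rule gives exactly the stated update and preserves independence. Safe actions have the same reward law in all configurations. This completes the induction and shows that $\mathbb P_0$ and $\mathbb P_1$ agree on histories.

**The needle is usually offered.** Let $\mathcal S_t$ be the set of withheld codewords. We claim that, for every $t\le T$,
$$
\mathbb P_1(\tau\ge t,\ u\in\mathcal S_t)=\mathbb E_0\big[\mathbf 1\{\tau\ge t\}\,\pi_t(\mathcal S_t)\big]\le\tfrac18. \tag{13}
$$
The equality follows from the previous step. For the inequality, note that the information in one probe is
$$
\mathbb E_{u\sim\pi_t}\ \tfrac12\sum_{y=\pm1}(1+y\mu)\log(1+y\mu)\ \le\ \mathbb E_{\pi_t}\mu^2\ \le\ \epsilon^2\,\mathbb E_{\pi_t}\langle z,u\rangle^2 .
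$$

Suppose $q<q_0$. Then (10) gives $\mathbb E_0D_{t\wedge\tau}\le c_0q_0^2$. A codeword is withheld only if $\|m_t\|>1/16$, and then Pinsker's inequality gives $D_t>1/512$. So (13) follows from Markov's inequality when $c_0$ is small.

Suppose $q\ge q_0$. Then $z^\top\Sigma_tz\le K/q$, so (10) gives $\mathbb E_0D_{t\wedge\tau}\le c_0Kq$. Also $\langle z,m_t\rangle^2\le K/q\le1/256$, so the second condition in (12) always holds. A withheld codeword thus has a projection of length more than $1/4$ onto $W_t$.

Take a $1/2$-net of the unit sphere of $W_t$ with at most $5^{q/K}$ points. Each withheld codeword has inner product at least $1/8$ with some net point. If $n$ codewords have this property for the same point, the squared norm of their sum lies between $n^2/64$ and $n+n^2/128$. Hence $n\le128$, as in the Johnson bound. It follows that
$$
\pi_1(\mathcal S_t)\le128\cdot5^{q/K}e^{-2^{-15}q}\le e^{-2^{-16}q}.
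$$
By (11), $\pi_t(\mathcal S_t)\le2^{16}D_t/q+2^{-10}$. The expectation in (13) is thus at most $2^{16}c_0K+2^{-10}$, which is at most $1/8$ when $c_0$ is small.

**Conclusion.** On $E$, fewer than $T/2$ probes are played. Since $\mathbb P_1(E)=\mathbb P_0(E)\ge1/2$, (13) gives
$$
\mathbb E_1Y\ge\sum_{t=1}^T\mathbb P_1(E,\ u\notin\mathcal S_t)-\frac T2\,\mathbb P_1(E)\ge T\Big(\frac{\mathbb P_1(E)}2-\frac18\Big)\ge\frac T8 .
$$
This proves (9). ∎

### B.3 Proof of Lemma 2 for Gaussian Gadgets

When several tasks share a secret, simultaneous probes could reveal it through their correlations. We match these correlations using a Gaussian prior. To retain a gap, we then replace that prior by a finite code. Let $\gamma=N(0,I/q)$.

**Lemma 3.** *There are absolute constants $q_1$ and $0<\beta\le1/800$ such that, for every $q\ge q_1$, some finite set $\mathcal U\subset\mathbb R^q$ has the following properties.*

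1. *Every $u\in\mathcal U$ has $|\|u\|^2-1|\le1/16$, and distinct $u,v\in\mathcal U$ have $\langle u,v\rangle\le1/4$.*
2. *Every Gaussian distribution $\pi$ with $\mathrm{KL}(\pi\|\gamma)\le\beta q$ satisfies $\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\frac{d\pi}{d\gamma}(u)\ge\frac12$.*

*Proof.* For independent $u,v\sim\gamma$, each inequality in item 1 fails with probability at most $2e^{-3\alpha q}$, for some absolute $\alpha>0$. Draw $n=\lceil e^{\alpha q}\rceil$ independent points, and let $\nu$ be their empirical distribution. Item 1 holds with probability tending to $1$ as $q\to\infty$.

The sets $\{p>0\}$, with $p$ a polynomial of degree at most two, form a class of VC dimension at most $(q+1)^2$. For a class of VC dimension $D$, we have $\mathbb E\sup_A|\nu(A)-\gamma(A)|=O(\sqrt{D/n})$ (Vershynin, 2018, Section 8.3). So for large $q$ we can fix a sample that satisfies item 1 and has discrepancy at most $e^{-\alpha q/3}$ on all these sets.

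Let $f=d\pi/d\gamma$ and $F=e^{\alpha q/6}$. Since $\log f$ is quadratic,
$$
\int f\,d\nu\ge\int_0^F\nu(f>s)\,ds\ge\int\min\{f,F\}\,d\gamma-e^{-\alpha q/6}\ge\pi(f\le F)-e^{-\alpha q/6}.
$$
Markov's inequality gives $\gamma(f>F)\le1/F$. Hence (11) gives $\pi(f>F)\le6(\beta q+\log2)/(\alpha q)$. Item 2 follows with $\beta=\min\{\alpha/48,1/800\}$ and $q_1$ large. ∎

**Construction.** Use the code of Lemma 3, with $\pi_1=\gamma$ and $z_t(v)=v$. Offer all codewords if $D_t\le\beta q$, and none otherwise.

Suppose the tasks of the gadget play probes $v_1,\dots,v_r$ in round $t$, where $r\le g$, and let $Z=[v_1,\dots,v_r]$. If the gadget is live, the reward vector has density $p_t(\cdot\mid u)$, that of
$$
N\big(\epsilon Z^\top(u-m_t),\ \tfrac12I\big).
$$
If it is dead, the reward vector has density $\bar p_t=\int p_t(\cdot\mid u)\,\pi_t(du)$. In either state, update
$$
\pi_{t+1}(du)=\pi_t(du)\,\frac{p_t(y\mid u)}{\bar p_t(y)} .
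$$
If $r=0$, there is no update. Different gadgets draw their noise independently, and safe actions receive independent $N(0,1/2)$ noise.

By induction, $\pi_t=N(m_t,C_t)$ with $0\prec C_t\preceq I/q$. The dead rewards therefore have law $N(0,\frac12I+\epsilon^2Z^\top C_tZ)$, where
$$
\operatorname{tr}(\epsilon^2Z^\top C_tZ)\le2\epsilon^2r/q\le\tfrac12 . \tag{14}
$$
In both states the noise is centered Gaussian with covariance at most $I$, so Assumption 2 holds. While probes are offered, $q\|m_t\|^2/2\le D_t\le\beta q$, so $\|m_t\|\le1/20$. Together with item 1 of Lemma 3, this gives (7).

**Change of measure.** By (14), the information in a round is
$$
\tfrac12\log\det(I+2\epsilon^2Z^\top C_tZ)\le2\epsilon^2r/q .
$$
So (10) gives $\mathbb E_0D_\tau\le2c_0q$. Let $E'=E\cap\{D_{T+1}\le\beta q\}$. If $c_0\le\beta/8$, Markov's inequality gives $\mathbb P_0(E')\ge\mathbb P_0(E)-1/4\ge1/4$.

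In the likelihood ratio of the history, the factors from the algorithm and from all other rewards cancel. The remaining factors telescope:
$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\prod_{t=1}^T\frac{p_t(y_t\mid u)}{\bar p_t(y_t)}=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\frac{d\pi_{T+1}}{d\gamma}(u).
$$
By Lemma 3 this is at least $1/2$ on $E'$, so $\mathbb P_1(E')\ge1/8$.

Once $D_t$ exceeds $\beta q$, it never changes again. Hence on $E'$ the needle is offered in every round, and $Y\ge gT-N\ge gT/2$. This proves (9). ∎

### B.4 Assembling the Instances

A *pool* is a collection of $G$ gadgets together with a random index $J$. With probability $1/2$, $J=0$ and all its gadgets are dead. Otherwise $J$ is uniform on $[G]$, and only gadget $J$ is live. By (8) and Lemma 2, a pool contributes at least
$$
\frac\Delta2\sum_{j=1}^G\Big(\mathbb E[X_j\mid J=0]+\frac1G\,\mathbb E[Y_j\mid J=j]\Big)\ \gtrsim\ \min\Big\{\frac{Gq^2}{\Delta},\ gT\Delta\Big\} \tag{15}
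$$
to the expected regret. If the pools have independent indices, this follows by conditioning on the other indices. For coin gadgets it also holds when all pools share one index, since Lemma 2 then allows the configurations to differ elsewhere.

Each construction may be run with any gap $\Delta'\in[\Delta,1/16]$ in place of $\Delta$, and Assumption 3 still holds.

**The first term of $\Psi$.** Let $q=\min\{k-1,d-2\}$ and $G=\lfloor(d-1)/(q+1)\rfloor$, so that $Gq^2\gtrsim dk$. Give each task a pool of $G$ coin gadgets on disjoint blocks. Use the same blocks and the same index $J$ in all tasks.

The parameters then differ only in $q$ common coordinates, so $\Theta$ has rank at most $q+1\le k$. By (15), the expected regret is $\gtrsim M\min\{dk/\Delta',\ T\Delta'\}$. Taking $\Delta'=\max\{\Delta,\frac1{16}\sqrt{dk/T}\}$ gives
$$
\mathbb E\,\mathrm{Reg}(T)\gtrsim\min\Big\{M\sqrt{dkT},\ \frac{Mdk}{\Delta}\Big\}. \tag{16}
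$$

**The second term of $\Psi$.** Let $q=d-2$, let $g\le M/(k-1)$ be a positive integer, and let $G=\lfloor M/((k-1)g)\rfloor$. Form $k-1$ pools of $G$ gadgets each, with independent indices. Attach the gadgets to disjoint groups of $g$ tasks. Any remaining task offers only the safe action.

The parameters lie in the span of $e_1$ and at most one vector per pool, so $\Theta$ has rank at most $k$. By (15),
$$
\mathbb E\,\mathrm{Reg}(T)\gtrsim\min\Big\{\frac{Md^2}{g\Delta'},\ kgT\Delta'\Big\}. \tag{17}
$$
Put $s=d\sqrt{M/(kT)}$. There are three cases.

- **$s\le1$, that is, $T\ge Md^2/k$.** Use coin gadgets with $g=1$ and $\Delta'=\max\{\Delta,s/16\}$. Then (17) is $\gtrsim\min\{Md^2/\Delta,\ d\sqrt{kMT}\}$.
- **$1<s\le q$ and $q\ge q_1$.** Use Gaussian gadgets with $g=\lfloor s\rfloor$ and $\Delta'=1/16$. This choice is allowed because $T\ge d^2$ implies $g\le\sqrt{M/k}\le M/(k-1)$. Then (17) is $\gtrsim d\sqrt{kMT}$.
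- **$s>q$ or $q<q_1$.** If $s>q\ge d/3$, then $d\sqrt{kMT}<3Md$. If $q<q_1$, then $d$ is bounded by an absolute constant. In either case the second term of $\Psi$ is at most a constant times the first, so (16) suffices.

The better of the two constructions has expected regret $\gtrsim\Psi$. Each averages over finitely many valid instances, so one of those instances attains the bound. ∎

## C Proof of Corollary 1

Take the instances of Theorem 2 in dimension $d-1$ with gap $2\Delta$. Since $T\ge Md^2/k$, their rewards are conditionally independent signs.

Let the initial state of an episode be the current action set, padded to a fixed length with copies of the safe action. Choosing $x$ has feature $(1,x)/\sqrt2$ and gives reward $(1+y)/2\in\{0,1\}$ at the first step. Every transition leads to an absorbing state with zero features and zero reward. All rewards after the first step are zero.

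The first-step mean reward is linear in the feature, with parameter $(1,\theta_i)/\sqrt2$ of norm at most $1$. These parameters still have rank at most $k$, because the first row of $\Theta$ is already a nonzero constant.

Every linear value function vanishes at the absorbing state. Each Bellman backup is therefore this reward function at the first step and zero at later steps. With the unit ball as each task's parameter class, the multi-task inherent Bellman error is zero. Values lie in $[0,1]$ and the noise lies in $[-1,1]$, as the setting of Hu et al. requires. Gaps and regret are exactly half those of the bandit instance, and the claim follows. ∎
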